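# On the Learning Curve of Kernel PCA and How Often More Data Can Hurt

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the expected squared residual of rank-$k$ kernel PCA on new data as a function of the sample size $m$. For the Gaussian kernel and large $k$, we construct high dimensional distributions on which this curve approximates, for $2.25k\le m\le2.3k$, any prescribed function with values in $[0.45,0.71]$ that varies slowly on the scale $\sqrt k$. In particular the curve can rise by $1/4$ on order $\sqrt k$ separate occasions. This order is optimal among all kernels bounded by one, provided ties between eigenvalues are broken uniformly at random. The examples rely on eigenvalues that are distinct but extremely close.**

## I. Introduction

Kernel PCA projects data onto the leading $k$ eigenvectors of a sample correlation operator. Shawe-Taylor, Williams, Cristianini and Kandola [1] bounded its squared residual on new data by the training residual plus a term of order $\sqrt{k/m}$ and a confidence term. Their bound needs no separation between eigenvalues. Faster rates under spectral assumptions were obtained in [2] and [3], and lower bounds in [4] and [5].

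These results place the learning curve under a decreasing envelope. We ask how far they can be strengthened into a statement about the curve itself. Must more data help? If not, how fast and how often can the residual go up?

Loog, Viering and Mey [6] showed that empirical risk minimisation can be non-monotone in classification, regression and density estimation. Chen *et al.* [7] designed multiple descents for linear regression as the number of features varies. In unsupervised subspace fitting, by contrast, Dar *et al.* [8] found no double descent as features are added. We know of no earlier result on the number or steepness of ascents of the PCA learning curve.

One slow ascent is easy to produce. With probability $1/2$ draw one of $k^3$ orthonormal vectors, and otherwise draw one of $k$ further orthogonal vectors of squared length $2/5$. At $m=k$ every observed direction is retained, and for large $k$ the captured squared norm is about $(1-e^{-1/2})/5\approx0.079$. At $m=2k$ the long vectors displace every short one seen fewer than three times, and it falls to $(1-5/(2e))/5\approx0.016$.

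One might expect all ascents to be this slow, since $\ell$ new points carry at most $\ell$ eigenvalues across any level. We show that order $\sqrt k$ points can nevertheless exchange a constant fraction of the $k$ directions.

Let $\psi$ be a measurable feature map into a separable real Hilbert space, with kernel $\kappa$ and $\|\psi(x)\|\le R$. For an i.i.d. sample $S_m=(x_1,\dots,x_m)$ put $\psi_i=\psi(x_i)$ and
$$A_m=\sum_{i=1}^m\psi_i\psi_i^\top,\qquad \Sigma=\mathbb E[\psi(x)\psi(x)^\top].$$
The non-zero eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ of $A_m$ are those of the Gram matrix. The eigenvalues $\lambda_i$ of $\Sigma$ are the process eigenvalues. Superscripts $\le k$ and $>k$ denote initial and tail sums.

Let $\hat V_k$ be the span of the first $k$ eigenvectors of $A_m$, or the span of the feature vectors if their rank is below $k$. A tie at $\hat\lambda_k>0$ is broken by taking a uniformly random subspace of the tied eigenspace. The residual and the learning curve are
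$$r_k(S_m)=\mathbb E_x\|P^\perp_{\hat V_k}\psi(x)\|^2,\qquad L_k(m)=\mathbb E\,r_k(S_m).$$
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

The first of our three results is the construction.

**Theorem 1:** Let $k$ be sufficiently large and let $M_k$ be the set of integers in $[2.25k,2.3k]$. Suppose that $\rho:M_k\to[0.45,0.71]$ satisfies $|\rho(m+1)-\rho(m)|\le\sigma/\sqrt k$. Then there is a finitely supported distribution on a Euclidean space of dimension at most $3k^3$ such that, for the kernel $\kappa(x,z)=\exp(-\|x-z\|^2)$,
$$\mathbb E\,|r_k(S_m)-\rho(m)|\le50\sigma+\frac C{\sqrt k}\qquad\text{for all }m\in M_k.$$
This holds for every rule for breaking ties.

Thus the residual of a typical sample follows $\rho$. The second result shows that $\sqrt k$ is the finest scale on which this is possible.

**Theorem 2:** For every kernel and distribution with $\|\psi\|\le R$, with ties broken as above, and for all $k\ge1$ and $n>m\ge1$,
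$$|L_k(n)-L_k(m)|\le CR^2\left(\frac{n-m}{\sqrt m}\right)^{1/2}.\tag{1}$$
Moreover, for $m\ge2$,
$$|L_k(m+1)-L_k(m)|\le CR^2\left(\frac mk+\ln m\right)\frac{\ln m}{\sqrt m}.\tag{2}$$

Inequality (1) involves neither the rank nor any eigenvalue gap. Some convention on ties is needed, because an arbitrary rule could choose good or bad directions according to the parity of $m$.

A curve has $N$ *ascents of height $h$* if there are $m_1<n_1\le m_2<n_2\le\dots\le m_N<n_N$ with $L_k(n_i)-L_k(m_i)\ge h$ for every $i$. Let $N_k(h)$ be the largest such $N$ over all kernels and distributions with $R=1$.

**Theorem 3:** With ties broken as above, for all sufficiently large $k$ and all $0<h\le1/4$,
$$c\sqrt k\le N_k(h)\le Ch^{-3}\sqrt k.$$
The supremum of $L_k(m+1)-L_k(m)$ over the same class and over $m\le3k$ lies between $c/\sqrt k$ and $C(\ln k)^2/\sqrt k$. Both lower bounds hold for the Gaussian kernel in dimension at most $3k^3$.

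Section II collects the tools. Section III constructs the examples, and Section IV develops the estimate that limits them. Section V proves the three theorems.

## II. Background and Techniques

We use four standard results.

**Theorem A** (Efron–Stein, see [9]): Let $Z$ be a square integrable function of independent variables, and let $Z_i$ be any function that does not depend on the $i$th variable. Then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

**Theorem B** (Ostrowski, see [10]): Let $E$ be symmetric and $U$ invertible. The $i$th largest eigenvalue of $UEU^\top$ equals that of $E$ times a number between the extreme eigenvalues of $UU^\top$.

**Theorem C** (see [11, Ch. II]): Let $A(\epsilon)=A+\epsilon B+O(\epsilon^2)$ be an analytic family of symmetric matrices. Suppose the compression of $B$ to the $\lambda$-eigenspace of $A$ has distinct eigenvalues $\beta_s$ with eigenvectors $v_s$. Then the eigenvalues of $A(\epsilon)$ near $\lambda$ are $\lambda+\epsilon\beta_s+o(\epsilon)$, and their eigenvectors tend to the $v_s$ up to sign.

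**Theorem D** ([12, Theorem 7.7.1]): Let $Z_i$ be independent centred symmetric matrices of norm at most $b$, with $\sum_i\mathbb EZ_i^2\preceq V$, and put $v=\|V\|$. For $s\ge\sqrt v+b/3$,
$$P\Big\{\lambda_{\max}\Big(\sum_iZ_i\Big)\ge s\Big\}\le\frac{4\operatorname{tr}V}{v}\exp\Big(\frac{-s^2/2}{v+bs/3}\Big).$$

By scaling we take $R=1$. For operators, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. For random variables, $\|\cdot\|_2$ is the $L^2$ norm.

If $f:[0,\infty)\to[0,1]$ is non-decreasing and $f(0)=0$, interlacing gives
$$0\le\operatorname{tr}f(A_{r+1})-\operatorname{tr}f(A_r)\le1.\tag{3}$$
Hence $\operatorname{Var}\operatorname{tr}f(A_r)\le r$ by Theorem A.

If symmetric matrices $A$ and $\tilde A$ have eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then
$$\|f(\tilde A)-f(A)\|_F^2=\sum_{i,j}(f(b_j)-f(a_i))^2\langle u_i,v_j\rangle^2.\tag{4}$$
In particular a Lipschitz function keeps its Lipschitz constant in the Frobenius norm. We apply such identities in the finite dimensional span of the sample.

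Put $G_r=A_r-r\Sigma$. Its summands are independent and centred, with squared Frobenius norm at most $2$ and of mean at most $1$. Expanding gives
$$\mathbb E\|G_r\|_F^2\le r,\qquad\mathbb E\|G_r\|_F^4\le5r^2.\tag{5}$$
We also need that, with $\gamma=40\ln(2r)$,
$$P\{r\Sigma\preceq2A_r+\gamma I\}\ge1-r^{-3}.\tag{6}$$
To see this in finite dimensions, let $Q=(r\Sigma+\gamma I)^{-1/2}$ and $Z_i=Q(\Sigma-\psi_i\psi_i^\top)Q$. Then $\|Z_i\|\le1/\gamma$ and $\sum_i\mathbb EZ_i^2\preceq rQ\Sigma Q/\gamma$. Raise the top eigenvalue of the last matrix to $1/\gamma$ to obtain $V$. Theorem D with $s=1/2$ bounds the failure probability by $4(1+r)e^{-3\gamma/28}\le r^{-3}$. The general case follows by projecting onto an increasing sequence of finite dimensional subspaces.

Let $P_r$ be the projector onto $\hat V_k$ for the sample $S_r$, averaged over the breaking of ties. Define
$$T_r=\mathbb E\langle\Sigma,P_r\rangle,\qquad O_r=\mathbb E\langle G_r,P_r\rangle.$$
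Then $L_k(r)=\operatorname{tr}\Sigma-T_r$ and $rT_r=\mathbb E\hat\lambda^{\le k}(S_r)-O_r$. We have $|O_r|\le\sqrt{kr}$ by (5), and $\mathbb E\hat\lambda^{\le k}(S_r)\ge r\lambda^{\le k}$ by [1, Proposition 4]. Together with $T_r\le\lambda^{\le k}$, this gives the envelope of [1] in expectation:
$$\lambda^{>k}\le L_k(r)\le\lambda^{>k}+\sqrt{k/r}.\tag{7}$$
Each new point increases $\hat\lambda^{\le k}$ by an amount in $[0,1]$, and $0\le T_n\le1$. Therefore
$$m\,|L_k(n)-L_k(m)|\le(n-m)+|O_n-O_m|.\tag{8}$$

## III. Prescribing the Principal Subspace

When the points of a finite set are far apart, their Gaussian feature vectors are almost orthonormal. All points seen exactly once then give eigenvalues close to $1$. We arrange the small remaining inner products so that a count taken in one part of the sample decides which of these directions are retained.

That a rank one perturbation can move a spectral projector in many directions goes back to an example of Krein, see [13]. We produce this effect with graded matrices. The following lemma is of a known type [14], [15], and we prove the form needed here.

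The *pivots* of a symmetric matrix are the ratios of its successive leading principal minors, the empty minor being $1$. A vector in a list is *active* if it is not in the span of its predecessors.

**Lemma 4:** Let $f_1,\dots,f_N$ span $\mathbb R^n$. Let $i_1<\dots<i_n$ be the active indices, and let $w_1,\dots,w_n$ be the Gram–Schmidt orthonormalisation of the active vectors. Let $B$ be a symmetric $N\times N$ matrix whose submatrix on the active indices has non-zero leading minors, with pivots $d_1,\dots,d_n$. Suppose $\Theta_\tau\to I$ as $\tau\downarrow0$, and put
$$H_\tau=\sum_{i,j}\tau^{i+j}B_{ij}f_if_j^\top.$$
Then $\Theta_\tau H_\tau\Theta_\tau^\top$ has eigenvalues $\tau^{2i_s}\big(\langle f_{i_s},w_s\rangle^2d_s+o(1)\big)$, with eigenvectors tending to $w_s$ up to sign.

*Proof:* Work in the basis $(w_s)$ and put $\Delta=\operatorname{diag}(\tau^{i_s})$. Then $H_\tau=\Delta Y^\top BY\Delta$, where $Y_{is}=\tau^{i-i_s}\langle f_i,w_s\rangle$. This entry is zero for $i<i_s$ and tends to zero for $i>i_s$. So $Y^\top BY$ converges to a matrix with pivots $\langle f_{i_s},w_s\rangle^2d_s$.

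For small $\tau$ we can therefore write $Y^\top BY=LDL^\top$, where $L$ is unit lower triangular and bounded, and $D$ is diagonal and converges to these pivots. Hence
$$\Theta_\tau H_\tau\Theta_\tau^\top=UEU^\top,\qquad E=\Delta^2D,\qquad U=\Theta_\tau\Delta L\Delta^{-1}\to I.$$
Theorem B gives the eigenvalues.

Let $v$ be a unit eigenvector for the eigenvalue $\mu\sim E_{ss}$. Then $E_{rr}(U^\top v)_r=\mu(U^{-1}v)_r$ for every $r$. For $r\ne s$ the ratio $|E_{rr}/\mu|$ tends to zero or infinity. Both $(U^\top v)_r$ and $(U^{-1}v)_r$ equal $v_r+o(1)$, so $v_r\to0$. □

Let $\mathcal X$ be a finite probability space divided into *frequent* points $\mathcal X_1$, *rare* points $\mathcal X_2$ and *counter* points $\mathcal X_3$. Each frequent point has probability $p$, and every other point has probability at most $p_0$. Fix a positive integer $J<\min(|\mathcal X_1|,|\mathcal X_2|)$.

For a sample, let $D$ be the number of distinct frequent points and $s_1$ the number of frequent points seen exactly once. Let $s_2$ and $s_3$ be the numbers of observations in $\mathcal X_2$ and $\mathcal X_3$. The sample is *regular* if no rare or counter point is repeated and
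$$s_1,s_2>J,\qquad s_3\ge2,\qquad D+s_3+1\le k\le D+s_2-J.\tag{9}$$

**Proposition 5:** Fix any function $u:\{0,1,\dots\}\to\{0,\dots,J\}$, an integer $\bar m$ and $\delta>0$. The set $\mathcal X$ can be embedded in $\mathbb R^{|\mathcal X|}$ so that, for the Gaussian kernel, every regular sample $S$ of size at most $\bar m$ has $\hat\lambda_k>\hat\lambda_{k+1}$ and
$$\big|r_k(S)-\big(1-pD+p\,u(s_3)\big)\big|\le kp_0+\delta.$$

*Proof:* **The matrix.** Let $\zeta:\mathcal X\to\mathbb R$ be injective and let $\chi_a$ be the indicator of $\mathcal X_a$. Put $y_1=4$ and $y_s=u(s)+1/s$ for $s\ge2$. These numbers are positive and have distinct fractional parts.

Form a list of vectors $f_i\in\mathbb R^{\mathcal X}$, each with a non-zero *step* $b_i$. The list has five segments, with $j$ increasing within each.

1. The vectors $\mathbf 1,\chi_1,\chi_2$, each with step $1$.
2. The vectors $\zeta^j\chi_3$ for $1\le j<|\mathcal X_3|$, with steps $y_{j+1}-y_j$.
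3. For $j=1,\dots,J$ in turn, the vector $\zeta^j\chi_1$ with step $-j$, followed by $\zeta^j\chi_2$ with step $+j$.
4. The vectors $\zeta^j\chi_1$ for $J<j<|\mathcal X_1|$, each with step $1$.
5. The vectors $\zeta^j\chi_2$ for $J<j<|\mathcal X_2|$, each with step $1$.

Take $B=\operatorname{diag}(1/b_i)+\mathbf 1\mathbf 1^\top$ and form $H_\tau$ as in Lemma 4. Since $H_\tau/(2\tau^2)\to\mathbf 1\mathbf 1^\top$, there are diagonal matrices $\Theta_\tau\to I$ for which
$$H=\Theta_\tau H_\tau\Theta_\tau/(2\tau^2)$$
has unit diagonal and positive entries when $\tau$ is small.

**The pivots.** Fix a regular sample and restrict the vectors to the set $S^1$ of points seen exactly once. By the Vandermonde determinant, the active vectors are the first three and the $\zeta^j\chi_a$ with $1\le j<s_a$. The first three span the three indicators. Each later Gram–Schmidt vector is therefore supported in its own group.

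The principal minor of $B$ on an index set $I$ is $(1+\sum_Ib_i)/\prod_Ib_i$. Consider a walk that starts at $1$ and takes the active steps in order. A step $b$ from position $y$ has pivot
$$\frac{y+b}{by}.$$
The walk stays positive through segments 1 and 2, and ends them at $y=u(s_3)+1/s_3$, which is not an integer. The $j$th pair in segment 3 takes it to $y-j$ and back to $y$. The pivots of the frequent and the rare member are respectively
$$\frac{j-y}{jy}\qquad\text{and}\qquad\frac{y}{j(y-j)}.$$
Exactly one of these is positive, and the frequent one is negative precisely when $j\le u(s_3)$. All pivots in segments 1, 4 and 5 are positive.

The walk never visits zero, so Lemma 4 applies to the submatrix $H_{S^1}$. For small $\tau$ its spectrum is simple. In decreasing order it consists of the eigenvalues with positive pivots, in the order of the list, followed by those with negative pivots.

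**The embedding.** Fix a small $\tau$. For small $\epsilon>0$ the matrix with entries $\frac12(\delta_{ab}\ln(1/\epsilon)+\ln H_{ab})$ is positive definite. It is thus the matrix of inner products of some points $z_a\in\mathbb R^{|\mathcal X|}$. For $a\ne b$ these satisfy $\exp(-\|z_a-z_b\|^2)=\epsilon H_{ab}$. The Gaussian kernel matrix on all of $\mathcal X$ is therefore $K=I+\epsilon(H-I)$, and we may take $\psi(z_a)=K^{1/2}e_a$.

Let $N$ be the diagonal matrix of multiplicities in the sample. Then
$$A_m=K^{1/2}NK^{1/2}=N+\frac\epsilon2\big((H-I)N+N(H-I)\big)+O(\epsilon^2).$$
The coefficient of $\epsilon$, compressed to the $1$-eigenspace of $N$, is $H_{S^1}-I$. By Theorem C, as $\epsilon\to0$ PCA first selects the $D-s_1$ directions of the repeated points. It then selects the eigenvectors of $H_{S^1}$ in decreasing order of eigenvalue.

**The selected subspace.** Let $e\in\{0,\dots,s_3-1\}$ be the number of positive pivots in segment 2. The repeated points and the positive pivots of segments 1–4 account for
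$$(D-s_1)+3+e+J+(s_1-1-J)=D+2+e$$
directions. By (9) this is at most $k$, while adding the $s_2-1-J$ directions of segment 5 gives more than $k$. So all these $D+2+e$ directions are retained, no direction with a negative pivot is retained, and there is no tie at the cut.

In the limit $\epsilon\to0$ followed by $\tau\to0$, the projector is block diagonal with respect to the three groups. Its frequent block has rank $D-u(s_3)$. Also $\Sigma$ tends to the diagonal matrix of probabilities. The captured squared norm thus tends to $p(D-u(s_3))$ plus a number in $[0,kp_0]$.

There are finitely many samples of size at most $\bar m$. One choice of $\tau$, and then of $\epsilon$, therefore gives accuracy $\delta$ for all the regular ones. □

**Remark 6:** As $\epsilon\to0$, the Gram eigenvalues tend to the multiplicities and the process eigenvalues tend to the probabilities, whatever $u$ is. Both bounds in [1, Theorem 1] are therefore the same for all choices of $u$, to any desired accuracy.

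## IV. Deleting a Point Near the Threshold

In Proposition 5 a single counter point can move the residual by a constant, so there is no useful bound on the effect of deleting an arbitrary point. We instead favour points that have weight on eigenvectors near the cut. Deleting such a point has little effect on eigenvectors further from the cut, and this biased deletion barely changes the law of the sample.

Fix $t>0$ and $\alpha\in[0,1]$. For $0<\eta\le t/2$, let $\varphi_\eta$ equal $0$ on $[0,t-\eta]$, $\alpha$ at $t$ and $1$ on $[t+\eta,\infty)$, and be linear on the two intervals between. Define
$$q_\eta(\lambda)=\frac{\eta^2}{(\lambda-t)^2+\eta^2},\qquad W_r(\eta)=\frac{\operatorname{tr}(A_rq_\eta(A_r))}{2t}.$$
The function $\lambda q_\eta(\lambda)/(2t)$ is unimodal, vanishes at zero and takes values in $[0,1]$. It is thus a difference of two functions to which (3) applies. It is also at least $1/8$ when $|\lambda-t|\le\eta$. Consequently
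$$|W_{r+1}-W_r|\le1,\qquad\operatorname{Var}W_r\le r,\qquad\#\{i:|\hat\lambda_i-t|\le\eta\}\le8W_r(\eta).\tag{10}$$
The weight attached to the last point of $S_{r+1}$ is
$$\omega_\eta=\frac{\psi_{r+1}^\top q_\eta(A_{r+1})\psi_{r+1}}{2t}.$$
It is a diagonal entry of $Kq_\eta(K)/(2t)$, where $K$ is the Gram matrix of $S_{r+1}$. It therefore lies in $[0,1]$, and the weights of all $r+1$ points sum to $W_{r+1}(\eta)$.

**Lemma 7:** Let $0<\eta\le\theta\le t/2$ and $\phi=\varphi_\eta-\varphi_\theta$. Then
$$\omega_\eta\,\|\phi(A_{r+1})-\phi(A_r)\|_F\le5\,\omega_\theta.$$

*Proof:* We first show that, for $a\ne b$,
$$\Big(\frac{\phi(b)-\phi(a)}{b-a}\Big)^2\le\frac{25\,q_\theta(b)}{(a-t)^2+\eta^2}.\tag{11}$$
For $s\in\{\eta,\theta\}$, the function $\varphi_s$ has slope at most $1/s$. If $|a-t|\ge2s$, it is constant within distance $|a-t|/2$ of $a$. Both divided differences therefore lie between $0$ and $\min(1/\eta,2/|a-t|)$. So the left side of (11) is at most $5/((a-t)^2+\eta^2)$. This proves (11) when $|b-t|\le2\theta$, because then $q_\theta(b)\ge1/5$.

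Otherwise $\phi(b)=0$, and we may assume $|a-t|<\theta$. The left side is then at most $4/(b-t)^2\le5q_\theta(b)/\theta^2$, and $(a-t)^2+\eta^2\le2\theta^2$. This again gives (11).

Write $\psi=\psi_{r+1}$, which we may assume is non-zero, and put $z=t+\mathrm i\eta$. Eigenpairs $(a,u)$ of $A_r$ and $(b,v)$ of $A_{r+1}$ satisfy $(b-a)\langle u,v\rangle=\langle u,\psi\rangle\langle\psi,v\rangle$. By (4) and (11),
$$\|\phi(A_{r+1})-\phi(A_r)\|_F^2\le25\,\|(A_r-z)^{-1}\psi\|^2\cdot2t\omega_\theta.$$
Let $\xi=(A_{r+1}-z)^{-1}\psi$ and $\mu=\psi^\top\xi$. Then $(A_r-z)\xi=(1-\mu)\psi$ and $\eta^2\|\xi\|^2=\eta\operatorname{Im}\mu=2t\omega_\eta$. Hence
$$\|(A_r-z)^{-1}\psi\|^2\le\frac{\|\xi\|^2}{(\operatorname{Im}\mu)^2}=\frac1{2t\omega_\eta}.$$
The left side in the lemma is thus at most $5\sqrt{\omega_\eta\omega_\theta}$, and $\omega_\eta\le\omega_\theta$. □

The next proof adapts the second moment argument for leave-one-out estimates due to Rogers and Wagner [16].

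**Lemma 8:** $\operatorname{Var}\big(\mathbb E[\omega_\eta\mid S_r]\big)\le7/(r+1)$.

*Proof:* Write $\omega(x;S)$ for the weight of $x$ in the sample $S$ with $x$ appended. Let $X$ have columns $\psi_1,\dots,\psi_{r+1}$, and consider
$$X^\top\big(q_\eta(A_{r+2})-q_\eta(A_{r+1})\big)X/(2t).$$
This is a difference of two matrices between $0$ and $I$, so its norm is at most $1$. Its rank is at most $2$, because $q_\eta(A)=\eta\operatorname{Im}(A-t-\mathrm i\eta)^{-1}$ and the resolvent changes by rank one. The absolute values of its diagonal entries therefore sum to at most $2$. By exchangeability, for independent new points $x$ and $y$,
$$\mathbb E\,|\omega(x;S_r,y)-\omega(x;S_r)|\le\frac2{r+1}.$$
It follows that
$$\begin{aligned}\mathbb E\big(\mathbb E[\omega_\eta\mid S_r]\big)^2&=\mathbb E[\omega(x;S_r)\,\omega(y;S_r)]\\&\le\mathbb E[\omega(x;S_r,y)\,\omega(y;S_r,x)]+\frac4{r+1}\\&\le\frac{\mathbb EW_{r+2}^2}{(r+1)(r+2)}+\frac4{r+1}.\end{aligned}$$
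Put $w=\mathbb EW_{r+1}\le r+1$. By (10), $\mathbb EW_{r+2}^2\le(w+1)^2+r+2$. Subtracting $(\mathbb E\omega_\eta)^2=w^2/(r+1)^2$ leaves at most $7/(r+1)$. □

**Proposition 9:** With $\phi$ as in Lemma 7, put $Y_r=\langle G_r,\phi(A_r)\rangle$. If $\mathbb EW_{r+1}(\eta)>0$, then
$$|\mathbb EY_{r+1}-\mathbb EY_r|\le2+\frac{\sqrt{r+1}}{\mathbb EW_{r+1}(\eta)}\Big(5\,\mathbb EW_{r+1}(\theta)+14\sqrt{r+1}+3\|Y_r\|_2+\|Y_{r+1}\|_2\Big).$$

*Proof:* Since $Y_{r+1}$ is symmetric in the sample and $Y_r$ depends only on $S_r$,
$$\mathbb E[\omega_\eta(Y_{r+1}-Y_r)]=\mathbb E\omega_\eta\,(\mathbb EY_{r+1}-\mathbb EY_r)+\frac{\operatorname{Cov}(W_{r+1}(\eta),Y_{r+1})}{r+1}-\operatorname{Cov}\big(\mathbb E[\omega_\eta\mid S_r],Y_r\big).$$
By (10) and Lemma 8, the last two terms have total absolute value at most $(\|Y_{r+1}\|_2+3\|Y_r\|_2)/\sqrt{r+1}$.

As $|\phi|\le1$, we have $|Y_{r+1}-Y_r|\le2+\|G_r\|_F\|\phi(A_{r+1})-\phi(A_r)\|_F$. Lemma 7 bounds the absolute value of the left side by $2\mathbb E\omega_\eta+5\,\mathbb E[\|G_r\|_F\,\omega_\theta]$. Conditioning on $S_r$ and using (5) and Lemma 8,
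$$\mathbb E[\|G_r\|_F\,\omega_\theta]\le\sqrt r\,\Big(\mathbb E\omega_\theta+\sqrt{7/(r+1)}\Big).$$
Dividing by $\mathbb E\omega_\eta=\mathbb EW_{r+1}(\eta)/(r+1)$ gives the result. □

## V. Proofs of the Main Results

*Proof of Theorem 1.* In Section III take
$$|\mathcal X_1|=\lfloor1.375k\rfloor,\qquad p=0.56/k,\qquad J=\lfloor0.48k\rfloor,\qquad|\mathcal X_2|=|\mathcal X_3|=k^3.$$
Spread mass $0.001$ uniformly over $\mathcal X_3$, and the remaining mass $0.229+O(1/k)$ uniformly over $\mathcal X_2$. For $m=xk\in M_k$, up to errors $O(1/k)$,
$$\begin{aligned}\mathbb ED/k&=1.375(1-e^{-0.56x})\in[0.984,0.996],\\\mathbb Es_1/k&=0.77xe^{-0.56x}\ge0.488,\\\mathbb Es_2/k&=0.229x\ge0.515,\\\mathbb Es_3/k&=0.001x\in[0.002,0.003].\end{aligned}$$
The means thus satisfy (9) with margins proportional to $k$. Each count has variance at most $m$ by Theorem A. A rare or counter point is repeated with probability at most $m^2/k^3$. By Chebyshev's inequality, the sample is regular with probability $1-O(1/k)$.

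Put $\beta(m)=0.23+0.77e^{-0.56m/k}$. Then $\mathbb E|1-pD-\beta(m)|\le C/\sqrt k$, and $0.442\le\beta\le0.449$ on $M_k$. The function $f=\rho-\beta$ therefore takes values in $[0,0.268]$. Extend it to the real line, linearly between the integers of $M_k$ and by constants outside. Its Lipschitz constant is at most $\sigma/\sqrt k+1/k$.

Define $u(s)=\lfloor f(1000s)/p\rfloor$. Since $0.268/0.56<0.48$, this lies in $\{0,\dots,J\}$ for large $k$. The count $s_3$ is binomial, so $\mathbb E|1000s_3-m|\le\sqrt{1000m}\le50\sqrt k$. Hence
$$\mathbb E|p\,u(s_3)-f(m)|\le p+50\sigma+50/\sqrt k.$$
Apply Proposition 5 with $\bar m=3k$, $p_0=k^{-3}$ and $\delta=1/k$. Irregular samples contribute $O(1/k)$ however ties are broken. Adding the errors proves the theorem. ■

*Proof of Theorem 2.* Put $\ell=n-m$. We may assume $\ell\le\sqrt m$, since otherwise (1) is trivial. Set $j=2\ell\sqrt m$. By (8) it suffices to bound $|O_n-O_m|$.

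**A fixed threshold.** Let $g=1_{(t,\infty)}+\alpha1_{\{t\}}$, with $t$ and $\alpha$ chosen as follows.

- If $\mathbb E\operatorname{rank}A_m>k$, choose $t>0$ and $\alpha\in[0,1]$ so that $\mathbb E\operatorname{tr}g(A_m)=k$. Since $\operatorname{tr}g(A_m)\le m/t$, we have $t\le m/k$.
- Otherwise take $\alpha=0$ and $0<t\le m/k$ so small that $\mathbb E[\operatorname{rank}A_m-\operatorname{tr}g(A_m)]\le1$.

By our convention on ties, $P_r=g_r(A_r)$, where $g_r$ is either $1_{(0,\infty)}$ or a function of the same form as $g$ with threshold $\hat\lambda_k$. Any two such functions are pointwise ordered. Therefore
$$\operatorname{tr}|P_r-g(A_r)|=|\min(k,\operatorname{rank}A_r)-\operatorname{tr}g(A_r)|.$$
At $r=m$, bound this by $|k-\operatorname{tr}g(A_m)|$ in the first case. In the second, bound it by $(\operatorname{rank}A_m-k)_++\operatorname{rank}A_m-\operatorname{tr}g(A_m)$. The variance bound after (3) shows that its mean is at most $\sqrt m+1$ in both cases. By (3), its mean at $r=n$ is at most $\sqrt m+1+\ell$.

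**A sequence of scales.** The function $w(\eta)=\mathbb EW_m(\eta)$ is continuous, non-decreasing and at most $m$. For $r\in\{m,n\}$, the quantity $\mathbb E\operatorname{tr}|(g-\varphi_\eta)(A_r)|$ is at most $8(w(\eta)+\ell)$ by (10). It also tends to zero with $\eta$, by dominated convergence.

If $w(t/2)\le j$, put $\eta_0=t/2$. Otherwise choose $\eta_0$ with $w(\eta_0)=j$ if there is one. In the remaining case $w>j$ everywhere, and we take $\eta_0<t/2$ so small that the quantity above is at most $j$ at both sizes. In every case
$$\mathbb E\operatorname{tr}|P_r-\varphi_{\eta_0}(A_r)|\le Cj\qquad(r=m,n).\tag{12}$$

If $\eta_0=t/2$, put $I=0$. Otherwise choose $\eta_0<\dots<\eta_I=t/2$ so that, for $0\le i<I$,
$$w_i:=w(\eta_i)=2^iw(\eta_0)\ge2^ij,\qquad w(\eta_{i+1})\le2w_i.$$
Then $I\le1+\log_2m$, and
$$\varphi_{\eta_0}=\varphi_{t/2}+\sum_{i<I}\phi_i,\qquad\phi_i=\varphi_{\eta_i}-\varphi_{\eta_{i+1}}.$$

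The outer function $\varphi_{t/2}(\lambda)$ is a $13$-Lipschitz function of $t/(\lambda+t)$. Adding a point changes $t(A_r+t)^{-1}$ by an operator of rank and norm at most $1$. By (4) and (5), the mean of $\langle G_r,\varphi_{t/2}(A_r)\rangle$ therefore changes by at most $13\sqrt r+2\le C\sqrt m$ per step.

Put $Y_{r,i}=\langle G_r,\phi_i(A_r)\rangle$. For $m\le r\le n$, the bounds (10) and $w_i\ge2\ell\sqrt m$ give
$$\mathbb EW_r(\eta_i)\ge w_i/2,\qquad\|W_r(\eta_{i+1})\|_2\le4w_i,\qquad\operatorname{tr}|\phi_i(A_r)|\le8W_r(\eta_{i+1}).\tag{13}$$
Apply Proposition 9 to each $\phi_i$ and sum over the $\ell$ steps. This yields
$$|O_n-O_m|\le\sum_{r\in\{m,n\}}\mathbb E\big|\langle G_r,P_r-\varphi_{\eta_0}(A_r)\rangle\big|+C\ell\sqrt m\,\Big(1+I+\sum_{i<I}\max_{m\le r\le n}\frac{\|Y_{r,i}\|_2}{w_i}\Big).\tag{14}$$

**Inequality (1).** A symmetric operator $Z$ of norm at most $1$ satisfies $\|Z\|_F^2\le\operatorname{tr}|Z|$. By Cauchy–Schwarz, (5) and (12), the first sum in (14) is at most $C\sqrt{mj}$. Likewise (5) and (13) give
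$$\|Y_{r,i}\|_2^2\le8\,\mathbb E\big[\|G_r\|_F^2\,W_r(\eta_{i+1})\big]\le Cmw_i.$$
Since $2^ij\le w_i\le m$, the bracket in (14) is at most $1+C\sum_i\sqrt{m/w_i}\le1+C\sqrt{m/j}$. Hence
$$|O_n-O_m|\le C\big(\sqrt{mj}+\ell\sqrt m+\ell m/\sqrt j\big)\le C\sqrt\ell\,m^{3/4}.$$
With (8), this proves (1).

**Inequality (2).** Now $\ell=1$ and $j=2\sqrt m$. Put $\Gamma=m/k+\ln m$. The operators $P_r-\varphi_{\eta_0}(A_r)$ and $\phi_i(A_r)$ are functions of $A_r$. They vanish on eigenvectors whose eigenvalue exceeds $\max(\hat\lambda_k,3t/2)$, which is at most $2r/k$.

On the event in (6), a unit eigenvector $v$ with eigenvalue $\lambda\le2r/k$ has $|v^\top G_rv|\le\lambda+\gamma\le C\Gamma$. Each of these operators $Z$ then satisfies $|\langle G_r,Z\rangle|\le C\Gamma\operatorname{tr}|Z|$. Off that event we still have $|\langle G_r,Z\rangle|\le2r$.

By (12) and (13), the first sum in (14) is at most $C\Gamma\sqrt m$, and $\|Y_{r,i}\|_2\le C\Gamma w_i$. So $|O_{m+1}-O_m|\le C\Gamma\sqrt m\ln m$, and (8) gives (2). ■

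*Proof of Theorem 3.* Suppose a curve has ascents $(m_i,n_i)$ of height $h$. By (7), every $n_i$ is at most $k/h^2$. By (1), $n_i-m_i\ge ch^2\sqrt{m_i}$, and hence $\sqrt{n_i}-\sqrt{m_i}\ge ch^2$. The intervals $(\sqrt{m_i},\sqrt{n_i})$ are disjoint and lie in $[0,\sqrt k/h]$. There are therefore at most $Ch^{-3}\sqrt k$ of them.

For $m<k$, adding a point can only enlarge $\hat V_k$. For $k\le m\le3k$, inequality (2) gives the stated upper bound on a single step.

For the lower bounds put $\ell=\lceil5200\sqrt k\rceil$. Let $\rho$ move linearly from $0.45$ to $0.71$ in $\ell$ steps, return in $\ell$ steps, and repeat throughout $M_k$. Then $50\sigma\le0.0025$, so for large $k$ Theorem 1 gives $|L_k-\rho|\le0.005$ on $M_k$. Each of the at least $c\sqrt k$ complete rises of $\rho$ is an ascent of $L_k$ of height $1/4$. Each contains a single step of size at least $1/(4\ell)\ge c/\sqrt k$. ■

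## VI. Conclusions

The bound of [1] cannot be strengthened to say that kernel PCA improves with more data, even for the Gaussian kernel and even up to a loss of $R^2/5$. When the sample size is a suitable constant multiple of the rank, the learning curve can follow any slowly varying path in a band of constant width. What does hold for every bounded kernel, with ties broken uniformly, is continuity on the scale $\sqrt m$. Together these facts show that the largest number of ascents of any fixed height up to $R^2/4$ is of order $\sqrt k$.

The construction is asymptotic and high dimensional, and its constants have not been optimised. Its eigenvalue gaps are far too small for ordinary floating point arithmetic, so it describes the limits of distribution-free theory rather than typical data.

Three questions remain open: the exact dependence of $N_k(h)$ on $h$, whether the logarithms in (2) are needed, and whether $\sqrt k$ ascents can occur for the Gaussian kernel in a fixed input dimension.
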